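# Bayes-Optimal Budgets for Selecting the Simplest Good Enough Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yan, Zhou and Chen derived a rule for allocating $T$ simulation replications when the $m$ simplest good enough designs are to be selected from $K$ candidates. Their theorem holds the sample means fixed and lets $T\to\infty$. We instead maximize the Bayesian probability of correct selection over all sequential procedures. We assume independent normal replications and independent priors that are uniformly regular at the threshold. For every $K$, every complexity structure and every $T\ge m^2$, we determine the least error probability up to $O((m^2/T)\ln(eT/m^2))$. The leading term is explicit, and a procedure that knows neither the priors nor the variances attains it. When $m\to\infty$ with $T/m^2$ bounded below, the optimal success probability follows a limit law governed by one universal function. For distinct complexities and large $m$, a fixed success probability needs a budget of order $m^2$. The earlier rule needs order $m^2\ln m$, even when it is given the true means.**

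***Note to Practitioners*—The classical allocation makes every relevant design equally certain. When many designs are wanted, this is wasteful: the hardest design sets the common level of certainty, and each of the others then adds its own risk of error. It is better to settle easy designs with high confidence and spend the remainder on the few that stay in doubt. The guarantees below are theoretical, and the constants in the procedure have not been tuned.**

***Index Terms*—computing budget allocation, ranking and selection, complexity preference, Bayesian sequential analysis.**

## I. Introduction

An engineer who compares inventory policies by simulation will often accept any policy that meets a cost target, and will prefer those with few parameters. Simplicity is known in advance, whereas cost has to be estimated. The task is to spend a simulation budget so that the $m$ simplest acceptable designs are found as reliably as possible.

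Yan, Zhou and Chen [1] posed this problem in a Bayesian model, following Jia [2]; see also [3]. Let $J_0$ be the threshold, and let design $i$ have variance $\sigma_i^2$, sample mean $\bar J_i$ and $N_i$ replications. Theorem 1 of [1] prescribes

$$N_i\ \propto\ \sigma_i^2/(\bar J_i-J_0)^2 \tag{1}$$

for designs no more complex than the $m$th apparently good one, and $N_i=0$ for the others. The same proportions arise in feasibility determination [4]. The rule asymptotically maximizes a posterior probability in which the sample means are frozen. This does not identify the best sequential procedure or the budget it needs, and [1] leaves finite-budget performance open.

Much later work concerns error exponents at a fixed configuration. Degenne [5], Goldberger [6], and Li and Wan [7] show that statically optimal exponents can be out of reach when selecting the best design. Balagopalan et al. [8] obtain fixed-budget guarantees from fixed-confidence ones with a logarithmic loss. For classifying all designs against a threshold, the algorithm of [9] is a sequential form of (1). Tao et al. [10] and Ouhamma et al. [11] add a logarithmic correction and match a gap-aware benchmark up to constant factors. These results give neither the optimal Bayesian constant nor a limit law.

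The prior-averaged criterion is used in [12]. Xie and Frazier [13] find Bayes-optimal policies for comparison with a standard under additive rewards and a geometric or unlimited horizon. Atsidakou et al. [14] bound the Bayesian error of best-design selection. Closest in method is the work of Komiyama et al. [15], who find the leading constant of Bayesian simple regret for a fixed number of Bernoulli designs. We use their idea that a single near tie dominates the risk and should receive almost the whole budget. The question of how the budget must grow with problem size follows [16], and the shape of our stopping boundary follows Lai [17].

We give a finite-budget expansion of the optimal error that is uniform in $K$, $m$ and the complexities. We then treat budgets of order $m^2$, where several near ties compete for replications. Finally, we quantify the loss incurred by (1).

Section II states the problem, and Section III gives the results and the procedure. Section IV works out examples, and Section V concludes. All proofs are in the Appendix.

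## II. Problem Statement

### A. Selecting m Simplest Good Enough Designs

Designs $1,\dots,K$ have known complexities $d_1\le\dots\le d_K$, and $1\le m\le K$. Given the means, all replications are independent, and those of design $i$ are $N(J_i,\sigma_i^2)$. Put $\theta_i=(J_i-J_0)/\sigma_i$. Design $i$ is *good* if $\theta_i<0$, and *bad* otherwise.

A set $S$ of good designs is *correct* in either of two cases:

- $|S|=m$, and no omitted good design is strictly simpler than a member of $S$;
- $|S|<m$, and $S$ contains every good design.

The following assumption is in force throughout.

**Assumption.** The $\theta_i$ are independent. For some $B\ge1$, their densities satisfy
$$f_i(x)\le B,\qquad |f_i(x)-f_i(0)|\le B|x|,\qquad f_i(0)\ge 1/B .$$

This covers the normal prior of [1], for any fixed prior variance and threshold, when the $\sigma_i$ lie in a compact subset of $(0,\infty)$. The letters $c,C$ denote positive constants depending only on $B$, which stays fixed in all limits.

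A procedure takes at most $T$ replications, sequentially and possibly with randomization, and returns a set. Its probability of correct selection, PCS, is taken over both the prior and the replications. Let $\mathrm{PCS}^*$ be the supremum over all procedures, including those that know the priors and variances. When complexities are distinct, PCS is the expectation of the posterior probability that [1] maximizes.

### B. Pivotal Designs

Call design $i$ *pivotal* if fewer than $m$ other designs are good and have complexity at most $d_i$. This event does not involve $\theta_i$.

A correct set contains a pivotal design if and only if that design is good. Indeed, omitting a good design $i$ requires $m$ other good designs of complexity at most $d_i$. Define

$$\Lambda=\sum_{i\ \text{pivotal}}f_i(0),\qquad \bar\Lambda=\mathbb E\Lambda,\qquad \kappa=\sqrt{2/\pi}.$$

## III. Main Results

### A. The Optimal Error at a Finite Budget

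The procedure SC-mSG (scan and concentrate) is stated in Section III-D.

**Theorem 1.** *For all $K$ and $m$, all complexities, and all $T\ge m^2$, we have $\bar\Lambda\le Cm$ and*

$$\frac{\kappa\bar\Lambda}{\sqrt T}-C\frac{m^2}{T}\ \le\ 1-\mathrm{PCS}^*\ \le\ 1-\mathrm{PCS}_{\text{SC-mSG}}\ \le\ \frac{\kappa\bar\Lambda}{\sqrt T}+C\frac{m^2}{T}\ln\frac{eT}{m^2}.$$

*The lower bound holds even if every design receives $T$ replications.*

**Remark 1.** For any fixed problem, the error of SC-mSG is $1+o(1)$ times the optimum as $T\to\infty$. If $\bar\Lambda\ge cm$, as happens for distinct complexities, this holds uniformly as $T/m^2\to\infty$. In these regimes, $T$ well-placed replications are as useful to first order as $T$ replications of each of the $K$ designs.

### B. The Optimal Success Probability When T Is of Order m²

Consider $k$ unit-variance designs whose means are independent and uniform on $[-M/\sqrt n,M/\sqrt n]$. Let $V_{M,n}(k)$ be the optimal probability of finding all $k$ signs with $n$ replications in total, with $V_{M,n}(0)=1$. Define

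$$V_M(k)=\sup_nV_{M,n}(k),\qquad \Psi(\lambda)=\inf_{M>0}\ \sum_{k\ge0}e^{-2M\lambda}\frac{(2M\lambda)^k}{k!}\,V_M(k).$$

The function $\Psi$ does not depend on the priors, variances or complexities.

**Theorem 2.** *Along any sequence of problems with $m\to\infty$ and $\liminf T/m^2>0$,*

$$\mathrm{PCS}^*-\mathbb E\,\Psi\big(\Lambda/\sqrt T\big)\to0 .$$

*The function $\Psi$ is continuous and strictly decreasing, and $1-\Psi(\lambda)\sim\kappa\lambda$ as $\lambda\to0$. Moreover, $-\ln\Psi(\lambda)$ lies between two positive absolute multiples of $\lambda+\lambda^2$.*

**Remark 2.** The proof screens out all but a stochastically bounded number of designs and applies an optimal rule for $V_{M,n}$ to the rest. Unlike SC-mSG, this construction uses the priors and variances.

### C. Comparison With the Earlier Rule

The *ideal version* of (1) uses the true means, both in the proportions and to identify the relevant designs. It allows real-valued $N_i$, as in [1], and selects according to the resulting sample means. Note also that (1) equalizes the quantities $z_i^2=N_i(\bar J_i-J_0)^2/\sigma_i^2$.

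**Theorem 3.** *Suppose that the complexities are distinct and $m\to\infty$. Fix $q\in(0,1)$. Then $\bar\Lambda$ is of order $m$, and the following hold.*

*(a) The least budget with $\mathrm{PCS}^*\ge q$ is*
$$(1+o(1))\,\frac{\bar\Lambda^2}{\Psi^{-1}(q)^2}.$$

*(b) The least budget with which the ideal version of (1) has $\mathrm{PCS}\ge q$ is*
$$(1+o(1))\,\frac{2\pi\bar\Lambda^2\ln m}{\operatorname{erfc}^{-1}(q)^2}.$$

*(c) Fix $\gamma\in(0,1]$ and $\rho\ge1$. Suppose that a procedure samples each of designs $1,\dots,m$. Suppose also that, with probability tending to one, at least $m^\gamma$ of them end with $z_i^2\le\rho\min_{j\le m}z_j^2$. If $T=o(m^2\ln m)$, then its PCS tends to zero.*

*(d) If the allocation is fixed in advance without knowledge of the means, and $T=o(m^3)$, then PCS tends to zero.*

**Remark 3.** Part (c) covers sequential implementations that end with even a rough form of the balance (1). There is no conflict with [1], whose limit keeps $m$ and the means fixed.

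### D. SC-mSG

We first define a test for one design, with parameters $\bar n\ge4$ and $a\ge1$. Let $n_0=\lceil\sqrt{\bar n}\rceil$, and let $s_i$ be the sample standard deviation of the first $n_0$ replications. The design *closes* at the first sample size $n\in[n_0,\bar n]$ for which

$$\frac{n(\bar J_i-J_0)^2}{s_i^2}\ \ge\ 16\Big(a+\ln\frac{\bar n}{n}\Big). \tag{2}$$

It is then labeled good if $\bar J_i<J_0$, and bad otherwise. A design that has not closed is *open*.

**Input:** $m$, $J_0$, the complexities, and $T\ge m^2$. (For $T<4$, return any set.)

**Initialize:** Set $\bar n=T$ and $a=\ln(eT/m^2)$. Scan the designs in order, giving each $n_0$ replications. End the scan when $m$ designs have closed as good, or when no design or no budget remains.

**Loop:** While budget remains and some scanned design is open, simulate once an open scanned design with the fewest replications, and apply (2).

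**Output:** The candidates are the designs closed as good and the open scanned designs with $\bar J_i<J_0$. Return the $m$ simplest candidates, or all of them if there are fewer. Break ties in complexity in favor of closed designs.

## IV. Examples

These examples evaluate the theorems analytically; no simulations are reported. Let $J_i\sim N(0,\nu^2)$, $J_0=0$ and $\sigma_i=\sigma$. Then $f_i(0)=f:=\sigma/(\nu\sqrt{2\pi})$.

*1) Example 1 (One design wanted):* With distinct complexities, $\bar\Lambda=(2-2^{1-K})f$. With equal complexities, $\bar\Lambda=K2^{1-K}f$. Ties therefore make the leading error constant exponentially small in $K$.

*2) Example 2 (Many designs wanted):* With distinct complexities and $K\ge3m$, we have $\bar\Lambda\sim2mf$. As $m\to\infty$ and $T/m^2\to\infty$, the optimal error is asymptotic to $2m\sigma/(\pi\nu\sqrt T)$. The ratio of the budgets in Theorem 3(b) and 3(a) is asymptotic to a multiple of $\ln m$. That multiple tends to $4\pi$ as $q\to1$.

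*3) Example 3 (A class that may be too small):* Let $K=2m$, let all complexities be equal, and let $2mf/\sqrt T\to\lambda$ as $m\to\infty$. In the limit, either no design or every design is pivotal, each with probability $1/2$. Hence $\mathrm{PCS}^*\to(1+\Psi(\lambda))/2$.

## V. Conclusion

For normal replications and regular independent priors, we have found the leading term of the optimal error and a simple procedure that attains it. We have also found the limit law at budgets of order $m^2$. For distinct complexities and large $m$, rule (1) needs more budget than the optimum by a factor of order $\ln m$.

We have no closed form for $\Psi$. We have also not treated the second problem of [1], in which ties in complexity are broken by performance, except when complexities are distinct and the two problems coincide.

## VI. Appendix

Give each design an infinite sequence of replications in advance. By the Assumption, $f_i\ge1/(2B)$ on $|x|\le1/(2B^2)$. Hence, for some $p=p(B)>0$, each design is good with probability in $[2p,1-2p]$. Let $\Phi$ be the standard normal distribution function.

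### A. Estimates for One Design

After $n$ replications, let $r_i(n)$ be the probability that the sample mean lies on the wrong side of $J_0$. Let $\beta_i(n)\le r_i(n)$ be the least error probability of any labeling rule. Then
$$r_i(n)=\int f_i(x)\Phi(-|x|\sqrt n)\,dx.$$

The symmetric weight $g(x)=(f_i(0)-B|x|)_+$ lies below $f_i$. Under a symmetric weight the sign of the sample mean is an optimal rule, so $\beta_i(n)\ge\int g(x)\Phi(-|x|\sqrt n)\,dx$. Since $\int\Phi(-|x|)\,dx=\kappa$, we obtain

$$r_i(n),\ \beta_i(n)=\frac{\kappa f_i(0)}{\sqrt n}+O(1/n)\quad(n\ge1),\qquad \beta_i(n)\ge\frac c{\sqrt{n+1}}\quad(n\ge0). \tag{3}$$

**Lemma 4.** *Let $\tau_i$ be the closing time in (2), or $\bar n$ if the design never closes. Then:*

*(i) The probability of closing with the wrong label is at most $Ce^{-a}/\sqrt{\bar n}+C/\bar n$.*

*(ii) $\mathbb E\tau_i\le C\sqrt{a\bar n}$, and the probability of never closing is at most $C\sqrt{a/\bar n}$.*

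*(iii) The probability of never closing and having $|\theta_i|>y/\sqrt{\bar n}$ is at most $\delta_a(y)/\sqrt{\bar n}+C/\bar n$. Here $\delta_a$ depends only on $a$ and $B$, and $\delta_a(y)\to0$ as $y\to\infty$.*

*Proof.* Put $X_n=n(\bar J_i-J_0)/\sigma_i$ and $b_n=\sqrt{n(a+\ln(\bar n/n))}$. By chi-square tail bounds, $s_i/\sigma_i\in[1/2,2]$ except with probability $C/\bar n$. Outside this exception, the boundary for $|X_n|$ lies between $2b_n$ and $8b_n$.

(i) Let $N=2^{-k}\bar n\ge1$, with $k\ge0$ an integer. A wrong closing at some $n\in(N/2,N]$ requires the centered walk to move against the sign of $\theta_i$ by at least
$$\sqrt{2N(a+k\ln2)}+|\theta_i|N/2$$
by time $N$. Given $\theta_i$, the Gaussian maximal inequality bounds this probability by $2^{-k}e^{-a}e^{-\theta_i^2N/8}$. Integration against $f_i\le B$ gives $C2^{-k/2}e^{-a}/\sqrt{\bar n}$. Sum over $k$.

(ii) The density of $X_n/n$ is at most $B$, so $P(|X_n|<8b_n)\le16Bb_n/n$. Summing over $n\le\bar n$ gives the first claim. Taking $n=\bar n$ gives the second.

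(iii) Take $\delta_a(y)=B\int_{|u|>y}P(|u+Z|<8\sqrt a)\,du$, with $Z$ standard normal. ∎

### B. Proof of Theorem 1

Let $u_k=P\{\mathrm{Bin}((k-2)_+,p)<m\}$. The first two moments of the negative binomial distribution give

$$\sum_ku_k\le Cm,\qquad \sum_{i\ne j}u_{\max(i,j)}\le Cm^2. \tag{4}$$

A pivotal design has fewer than $m$ good predecessors. Thus $P(i\text{ pivotal})\le u_i$, and $\bar\Lambda\le Cm$. By enlarging $C$, we may assume that $T$ exceeds any given constant depending on $B$.

*Upper bound.* Call a design *quick* if it closes as good at time $n_0$. Since $a\le1+\ln T$, the boundary for the standardized sample mean at time $n_0$ tends to zero in probability. So, for large $T$, each design is quick with probability at least $p$.

Let $R$ be the set of designs with fewer than $m$ quick predecessors. This is the set that a completed scan visits. Define $R_i$ in the same way, but treat design $i$ as not quick. Then $R_i$ is independent of design $i$. The events $\{i\in R\}$ and $\{i\in R_i\}$ coincide and have probability at most $u_i$.

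For $i\ne j$, let $W_{ij}$ be the event that fewer than $m$ designs before $\max(i,j)$, other than $i$ and $j$, are quick. It is independent of designs $i$ and $j$ and has probability at most $u_{\max(i,j)}$. It holds whenever $i,j\in R$ or $i,j\in R_i$.

We discard two events.

1. Some design in $R$ closes with the wrong label. By Lemma 4(i) and (4), this has probability at most $Cm^2/T$.
2. The sum $\sum_{i\ne j\in R}\tau_i\tau_j$ is at least $T^2/3$. Its mean is at most $\sum_{i\neq j}\mathbb E\tau_i\,\mathbb E\tau_j\,P(W_{ij})\le Cm^2aT$. By Markov's inequality, the event has probability at most $Cm^2a/T$.

Suppose neither occurs. Then $R$ is either the whole design set or an initial segment containing $m$ good designs. Hence the output is correct if the scan is completed and every scanned design is labeled correctly. In particular, it is correct if the scan is completed and no scanned design remains open.

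In the remaining case, the final counts satisfy $\sum_jN_j=T$ and $N_j\le\tau_j$. Therefore
$$T\big(T-\max_jN_j\big)\le\sum_{i\ne j}N_iN_j<T^2/3 .$$
Some design $i$ has $N_i>2T/3>n_0$. Thus the scan was completed, $i$ is not quick, and $R=R_i$. Any other open scanned design would have at least $N_i-1$ replications, which exceeds the budget. So $i$ is the only open scanned design, and
$$N_i=T-D_i,\qquad D_i=\sum_{j\in R_i\setminus\{i\}}\tau_j<T/3 .$$

If $i$ is not pivotal, the first $m$ good designs other than $i$ have complexity at most $d_i$. They lie in $R$ and have closed as good. The tie-breaking rule then omits $i$ and returns a correct set. An error therefore requires that $i$ is pivotal and that its sample mean at time $T-D_i$ is on the wrong side.

The variable $D_i$ and the events $\{i\text{ pivotal}\}$ and $\{i\in R_i\}$ depend only on the other designs. By (3), for $D_i<T/3$,
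$$r_i(T-D_i)\le\frac{\kappa f_i(0)}{\sqrt T}+C\Big(\frac{D_i}{T^{3/2}}+\frac1T\Big).$$
Also,
$$\sum_i\mathbb E\big[D_i\mathbf 1\{i\in R_i\}\big]\le\sum_{i\ne j}\mathbb E\tau_j\,P(W_{ij})\le Cm^2\sqrt{aT}.$$
Condition on the other designs and sum over $i$. The remaining error probability is at most $\kappa\bar\Lambda/\sqrt T+Cm^2\sqrt a/T$. Adding the two discarded events proves the upper bound.

*Lower bound.* Reveal $T$ replications of every design, which can only help. Let $y_i$ be the more probable label of design $i$, and let $\varepsilon_i\le1/2$ be its posterior error probability. Then $\mathbb E\varepsilon_i=\beta_i(T)\le C/\sqrt T$. For large $T$, the label $y_i$ is "good" with probability at least $p$. Let $Y$ be the set of designs that would be pivotal if the labels $y$ were true.

The correctness of a given set $S$ amounts to prescribed labels on a certain set of designs. If $y$ violates one of these prescriptions, the posterior error of $S$ is at least $1/2$. Otherwise every design in $Y$ carries a prescription, because changing its label alone makes $S$ incorrect. In that case $S$ is incorrect whenever some label in $Y$ is wrong.

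Given the data, label errors are independent and each has probability at most $1/2$. So the probability of an odd number of errors in $Y$ is at most $1/2$. In both cases, the posterior error of $S$ is therefore at least the probability of exactly one error in $Y$. This is at least

$$\sum_{i\in Y}\varepsilon_i-\sum_{i\ne j\in Y}\varepsilon_i\varepsilon_j. \tag{5}$$

Use the events $W_{ij}$ with "labeled good" in place of "quick". By (4), the second sum has mean at most $Cm^2/T$. The first sum has mean $\sum_i\beta_i(T)P(i\in Y)$, because $\{i\in Y\}$ is independent of design $i$.

Suppose that $i$ is pivotal but $i\notin Y$. Then some $j\ne i$ with $d_j\le d_i$ is mislabeled. Moreover, fewer than $m$ designs before $\max(i,j)$, other than $i$ and $j$, are good. Hence
$$P(i\in Y)\ge P(i\text{ pivotal})-\sum_{j\ne i}\beta_j(T)\,u_{\max(i,j)}.$$
By (3) and (4), the mean of (5) is at least $\kappa\bar\Lambda/\sqrt T-Cm^2/T$. ∎

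### C. Labeling a Fixed Set

We first check that $V_{M,n}(k)\to V_M(k)$ as $n\to\infty$. Fix $n$. For $n'\ge n$, group the replications into blocks of size $j=\lfloor n'/n\rfloor$. The normalized block sums have unit variance, and their means are uniform on $[-M\sqrt{j/n'},M\sqrt{j/n'}]$. As $n'\to\infty$, this law converges in total variation to the uniform law on $[-M/\sqrt n,M/\sqrt n]$. Thus $\liminf_{n'}V_{M,n'}(k)\ge V_{M,n}(k)$ for every $n$, as required.

Let $G_k$ be the number of good designs among $1,\dots,k$. For each fixed $l$,

$$\sup_kP(|G_k-m|\le l)\to0\qquad(m\to\infty). \tag{6}$$

For $k<m/2$ the probability is eventually zero. For larger $k$ the variance of $G_k$ is at least $cm$, and the Berry–Esseen theorem applies.

**Lemma 5.** *Let $T\to\infty$, and let $I$ be deterministic sets of designs with $\sum_{i\in I}f_i(0)/\sqrt T\to\lambda<\infty$.*

*(i) The optimal probability of labeling all of $I$ correctly with budget $T$ tends to $\Psi(\lambda)$.*

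*(ii) Let $m\to\infty$, and let $k=O(\sqrt T)$ be deterministic. Let $A$ be $\{G_k\ge m\}$ or its complement. Uniformly over procedures with budget $T$,*
$$P(A,\ I\text{ labeled correctly})\le P(A)\Psi(\lambda)+o(1).$$

*Proof.* Note that $|I|=O(\sqrt T)$.

*Upper bounds.* Fix $M$, and let $U=\{i\in I:|\theta_i|\le M/\sqrt T\}$. Then $|U|$ converges in law to a Poisson variable with mean $2M\lambda$.

Reveal $U$ and all means outside $U$. The remaining means are conditionally independent, and each is within $O(M/\sqrt T)$ of the uniform law in total variation. On $\{|U|\le l\}$, the conditional success probability is thus at most $V_M(|U|)+o(1)$. Taking expectations, letting $l\to\infty$ and minimizing over $M$ gives the upper bound in (i).

For (ii), define $A'$ like $A$, but count only good designs outside $U$. The revealed information determines $A'$. By (6), the events $A$ and $A'$ differ with probability $o(1)$.

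Conditioning on $U$ changes the law of each mean outside $U$ by at most $2BM/\sqrt T$ in total variation. Given $U$ with $|U|\le l$, the count defining $A'$ can therefore be coupled to an unconditioned copy of $G_k$ with expected absolute difference at most $l+2BMk/\sqrt T=O(1)$. By (6), $P(A'\mid U)=P(A)+o(1)$, uniformly on $\{|U|\le l\}$. The probability in (ii) is consequently at most $P(A)\,\mathbb EV_M(|U|)+o(1)$. Minimize over $M$.

*Lower bound.* Fix a small $\gamma>0$, and put $T'=\lfloor(1-2\gamma)T\rfloor$. Split $I$ into $I'$ and $I''$ so that
$$\sum_{i\in I'}f_i(0)/\sqrt{T'}\to\lambda,\qquad |I''|\le(2B\lambda\gamma+o(1))\sqrt T .$$
If $I''$ is nonempty, label it by SC-mSG with $K=m=|I''|$ and budget $\lfloor\gamma T\rfloor$. By Theorem 1, this fails with probability at most $C\lambda\sqrt\gamma+o(1)$.

Next *screen* $I'$ by running (2) on each design, with $\bar n=\lfloor\eta T\rfloor$ and $a=\ln(1/\eta)$. By Lemma 4, the probability of any wrong label is at most $C\lambda\sqrt\eta+o(1)$. The expected cost is at most $(C\lambda\sqrt{\eta\ln(1/\eta)}+o(1))T$.

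For small $\eta$, screening therefore costs at most $\gamma T$ and gives no wrong label, except with probability $\gamma+o(1)$. Abort if it would cost more. By Lemma 4(iii), choose $M$ so large that every design left open has $|\theta_i|\le M/\sqrt{T'}$, again except with probability $\gamma+o(1)$.

Consider the designs of $I'$ with $|\theta_i|\le M/\sqrt{T'}$, each marked with its mean and its standardized replication sequence. Their number converges to a Poisson law, and their conditional priors approach the uniform law. So this unordered collection is within $o(1)$ in total variation of a marked Poisson process $\Pi$ with mean count $2M\lambda$ and uniform means. Whether a design closes is a function of its mark. Hence the open and closed parts of $\Pi$ are independent.

Generate an artificial independent copy of $\Pi$, which uses no simulation budget. Keep its closed designs, add the real open designs, and order the collection at random. Up to the errors already counted, the result has the law of $\Pi$.

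Apply to this collection a rule within $o(1)$ of optimal for $V_{M,T'}$, reading each sequence from its start. This requires at most $T'$ further real replications. Use the resulting labels for the real open designs. Under $\Pi$, the success probability of the rule tends to $\mathbb EV_M(\mathrm{Poisson}(2M\lambda))$, which is at least $\Psi(\lambda)$.

The total cost is at most $T$. The success probability is at least $\Psi(\lambda)-2\gamma-C\lambda\sqrt\gamma-o(1)$. Let $\gamma\to0$. ∎

### D. Proof of Theorem 2

*Properties of $\Psi$.* Apply Lemma 5(i) with standard normal priors, for which every $\lambda\ge0$ can be realized. The lemma holds for every sequence of sets whose normalized mass tends to $\lambda$. A diagonal argument therefore shows that $\Psi$ is continuous. Theorem 1 with $K=m=|I|$ gives $1-\Psi(\lambda)\sim\kappa\lambda$ as $\lambda\to0$.

Take disjoint sets with limiting masses $\lambda$ and $\lambda'$, and reveal $T$ replications of every design in the second. That set is labeled correctly with probability at most $\prod_i(1-\beta_i(T))\to e^{-\kappa\lambda'}$. Independence gives
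$$\Psi(\lambda+\lambda')\le\Psi(\lambda)e^{-\kappa\lambda'}.$$
Dividing the designs and the budget into $k$ equal parts gives $\Psi(\lambda\sqrt k)\ge\Psi(\lambda)^k$. It follows that $\Psi$ is positive and strictly decreasing, with $\kappa\lambda\le-\ln\Psi(\lambda)\le C(\lambda+\lambda^2)$.

For the quadratic lower bound, fix $s\in(0,1]$. Given the current data of design $i$, let $v_i$ be the supremum of $\mathbb E[e^{-sN}\mathbf 1\{\text{correct label}\}]$ over rules that take a random number $N$ of further replications of that design.

Initially, $1-v_i\ge(1-1/e)\,\beta_i(\lceil1/s\rceil)\ge c\sqrt s$, as one sees by truncating any rule at $\lceil 1/s\rceil$ replications. By the Bellman inequality and independence, $e^{-st}\prod_iv_i$ is a supermartingale in the total replication count $t$, whichever design is sampled. Also, $\prod_iv_i$ bounds the posterior probability of labeling all designs correctly.

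The success probability is therefore at most $\exp(sT-c|I|\sqrt s)$. Taking $\sqrt s=c|I|/(2T)$ gives $-\ln\Psi(\lambda)\ge c\lambda^2$.

*The pivotal set.* Let $k_0$ be the first $k$ with $\mathbb EG_k\ge m$, or $K$ if there is none. Then $k_0\le Cm$. Put
$$w=\lceil m^{2/3}\rceil,\qquad k_-=\max(1,k_0-w),\qquad k_+=\min(K,k_0+w).$$
Let $k_*$ be the last index up to $k_+$ with complexity $d_{k_-}$. Define $A=\{G_{k_*}\ge m\}$ and
$$I_0=\{i:d_i<d_{k_-}\},\qquad I_1=\{1,\dots,k_-\},\qquad I_2=\{1,\dots,k_+\}.$$

By Chebyshev's inequality and (6), with probability tending to one,

$$G_{k_-}<m,\qquad G_{k_*}\ne m,\qquad\text{and either }G_{k_+}\ge m\text{ or }k_+=K. \tag{7}$$

Assume (7). On $A$ we have $G_{k_*}\ge m+1$, so the pivotal set is exactly $I_0$. Off $A$, design $k_*$ is the last of its complexity class: otherwise $k_*=k_+<K$, and (7) would imply $A$. The pivotal set then lies between $I_1$ and $I_2$.

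It suffices to treat subsequences along which $P(A)$ converges and the normalized masses of $I_0$ and $I_1$ converge, say to $\lambda_0$ and $\lambda_1$. Since $w=o(\sqrt T)$, the mass of $I_2$ also tends to $\lambda_1$. By continuity,

$$\mathbb E\Psi(\Lambda/\sqrt T)=P(A)\Psi(\lambda_0)+P(A^c)\Psi(\lambda_1)+o(1). \tag{8}$$

*Upper bound.* Label a design good exactly when it is selected. A correct selection labels every pivotal design correctly. Lemma 5(ii), applied to $(A,I_0)$ and $(A^c,I_1)$, therefore bounds $\mathrm{PCS}^*$ by the right side of (8).

*Lower bound.* Screen $I_2$ as in Lemma 5. Except with probability $\gamma+o(1)$, this costs at most $\gamma T$ and gives no wrong label. By Lemma 4(ii), it leaves $O_P(1)$ designs open.

Let $\hat A$ be the event that at least $m$ of designs $1,\dots,k_*$ close as good. By (6), the probability that screening succeeds while $\hat A$ and $A$ differ is $o(1)$. Now use $\lfloor(1-\gamma)T\rfloor$ fresh replications as follows.

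- On $\hat A$, label $I_0$ by the asymptotically optimal rule of Lemma 5(i). The candidates are the designs of $I_0$ labeled good and the designs of $\{1,\dots,k_*\}\setminus I_0$ that closed as good. Return the $m$ simplest candidates.
- Off $\hat A$, label $I_2$ by the corresponding rule. Return the $m$ simplest designs labeled good, or all of them if there are fewer.

Under (7), the output is correct whenever all labels used are correct.

Put $\lambda_j'=\lambda_j/\sqrt{1-\gamma}$. Run unconditionally, the rule for $I_0$ succeeds with probability $\Psi(\lambda_0')+o(1)$. By Lemma 5(ii), the event that it succeeds and $A^c$ occurs has probability at most $P(A^c)\Psi(\lambda_0')+o(1)$. By subtraction, the event that it succeeds and $A$ occurs has probability at least $P(A)\Psi(\lambda_0')-o(1)$.

The same argument applies to $I_2$ and $A^c$. Hence
$$\mathrm{PCS}^*\ge P(A)\Psi(\lambda_0')+P(A^c)\Psi(\lambda_1')-\gamma-o(1).$$
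Let $\gamma\to0$ and compare with (8). ∎

### E. Proof of Theorem 3

With distinct complexities, the pivotal set is $\{1,\dots,L\}$. Here $L$ is the position of the $m$th good design, or $K$ if there is none. We have $L\ge m$ and $\mathbb EL^2\le Cm^2$. By (7), $k_-\le L\le k_+$ with probability tending to one. Hence $\bar\Lambda$ is of order $m$, and $\Lambda/\bar\Lambda\to1$ in probability. The sums of $f_i(0)$ over $I_1$ and $I_2$ are both asymptotic to $\bar\Lambda$.

(a) If $T/\bar\Lambda^2\to t\in(0,\infty)$, Theorem 2 gives $\mathrm{PCS}^*\to\Psi(t^{-1/2})$. The claim follows because $\mathrm{PCS}^*$ is monotone in $T$ and $\Psi$ is continuous and strictly decreasing.

(b) Put $H=\sum_{i\le L}\theta_i^{-2}$. The ideal rule has $N_i\theta_i^2=T/H$ for $i\le L$. Given the means, it therefore succeeds with probability $\Phi(\sqrt{T/H})^L$.

For $s>0$, dominated convergence gives, uniformly in $i$,
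$$1-\mathbb Ee^{-s/(\bar\Lambda\theta_i)^2}=\frac1{\bar\Lambda}\int f_i(x/\bar\Lambda)\big(1-e^{-s/x^2}\big)\,dx=\frac{2\sqrt{\pi s}\,f_i(0)+o(1)}{\bar\Lambda}.$$
Thus the sums of $(\bar\Lambda\theta_i)^{-2}$ over $I_1$ and over $I_2$ both have limiting Laplace transform $e^{-2\sqrt{\pi s}}$. This is the transform of the Lévy law with distribution function $\operatorname{erfc}\sqrt{\pi/x}$. With probability tending to one, $H/\bar\Lambda^2$ lies between these two sums, so it has the same limit law.

When $L$ is of order $m$, the quantity $\Phi(z)^L$ tends to one if $z^2\ge(2+\epsilon)\ln m$, and to zero if $z^2\le(2-\epsilon)\ln m$. So if $T/(\bar\Lambda^2\ln m)\to t$, then
$$\mathrm{PCS}\to\lim P\big(H/\bar\Lambda^2<t/2\big)=\operatorname{erfc}\sqrt{2\pi/t}.$$
Monotonicity in $T$ proves (b).

(c) The smallest $|\theta_i|$ with $i\le m$ is $O_P(1/m)$. The noise sequence of that design is independent of the means. By the law of the iterated logarithm, its centered sums divided by $\sqrt n$ are $O_P(\sqrt{\ln\ln m})$, uniformly over $n\le T\le m^3$. Hence
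$$\min_{i\le m}z_i^2=O_P(T/m^2+\ln\ln m)=o_P(\ln m).$$
With probability tending to one, at least $m^\gamma$ of the first $m$ designs therefore have $z_i^2\le(\gamma/2)\ln m$.

Whatever the sampling rule, the posterior is a product over designs. The posterior density of $u=\sqrt{N_i}\,\theta_i$ is proportional to $f_i(u/\sqrt{N_i})e^{-(u-z_i)^2/2}$, where $z_i$ has the sign of $\bar J_i-J_0$. Its normalizing integral is at most $B\sqrt{2\pi}$. Integration over $0<\pm u<1/(2B^2)$ shows that each label has posterior probability at least $ce^{-z_i^2}$.

The first $m$ designs are always pivotal. So, with probability tending to one, the posterior probability of correct selection is at most $(1-cm^{-\gamma/2})^{m^\gamma}$, which tends to zero.

(d) By independence, (3) and Jensen's inequality,
$$\mathrm{PCS}\le\prod_{i\le m}\big(1-\beta_i(N_i)\big)\le\exp\Big(-\frac{cm}{\sqrt{T/m+1}}\Big)\to0 .\qquad∎$$
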